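# On the Size of Linear and Dynamic Programs for Production-Distribution Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a production-distribution game, $n$ companies pool their demands on $m$ markets. Baïou, Oriolo and Stauffer showed that the nucleolus of such a game can be computed in polynomial time when there are no capacities and $m$ is fixed. Their two methods for this case, a separation oracle and a dynamic program, both run through the $n^m$ ways of choosing one producer per market. We ask how much of this enumeration can be avoided.

All our results concern uncapacitated games. In the first two, $m$ is fixed and no complexity assumption is made.

- *Linear programs.* We construct games with polynomially bounded integer data for which every extended formulation of the core, of the least core, or of the feasible region of the first program of the Maschler scheme has $n^{m-o(1)}$ inequalities. Conversely, with such data the core always has a formulation with $O(n^m\log^4 n)$ inequalities.
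- *Dynamic programs.* The minimum excess, as a function on $\mathbb R^n$, can be computed by a $(\min,+)$ circuit with $O(n^{m+1})$ gates. We show that $\Omega(n^{m+1}/\log n)$ gates can be necessary, again with polynomially bounded integer data.
- *Arbitrary algorithms.* Computing the nucleolus is W[1]-hard with respect to $m$, even if one company is the most profitable in every market.

Thus the worst-case exponent is exactly $m$ for linear descriptions of the core with polynomially bounded integer data, and exactly $m+1$ for $(\min,+)$ circuits. The proofs are collected in the appendix.

## 1 Introduction

Let $N=\{1,\dots,n\}$ be a set of companies that sell one commodity on the markets $M=\{1,\dots,m\}$. Company $i$ owns a demand $d_{ij}\ge0$ in market $j$ and earns $\alpha_{ij}\ge0$ per unit that it delivers there. Without capacities, a coalition hands its whole demand in each market to the member that is most profitable there. Its value is

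$$v(S)=\sum_{j\in M}\Big(\sum_{i\in S}d_{ij}\Big)\max_{k\in S}\alpha_{kj},\qquad v(\emptyset)=0 .$$

This is the uncapacitated production-distribution game of Baïou et al. (2022), a special linear production game in the sense of Owen (1975). Below, "game" always means a game of this kind, and its *data* are the numbers $d_{ij}$ and $\alpha_{ij}$.

The *excess* of $S$ at $x\in\mathbb R^n$ is $x(S)-v(S)$. The *core* consists of the vectors with $x(N)=v(N)$ and no negative excess. Among all vectors with $x(N)=v(N)$, the *nucleolus* (Schmeidler, 1969) lexicographically maximizes the excesses sorted in nondecreasing order. The Maschler scheme (Maschler et al., 1979) finds it through a sequence of linear programs, beginning with

$$(M^1)\qquad \max\{\epsilon:\ x(N)=v(N),\ \ x(S)\ge v(S)+\epsilon\ \text{ for all } S\ne\emptyset,N\}.$$

The optimum of $(M^1)$ is the *least-core value*. The optimal vectors $x$ form the *least core*, which contains the nucleolus.

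Baïou et al. handle the exponentially many constraints by means of *index vectors* $\kappa\in N^m$, which name a producer for each market. Put $Q_\kappa=\{\kappa_1,\dots,\kappa_m\}$ and $v_i^\kappa=\sum_j d_{ij}\alpha_{\kappa_jj}$. For nonempty $S$, the value $v(S)$ is the maximum of $\sum_{i\in S}v^\kappa_i$ over all $\kappa$ with $Q_\kappa\subseteq S$. The *minimum excess* $\mu(x)=\min_{S\subseteq N}(x(S)-v(S))$ is therefore

$$\mu(x)=\min\Big\{0,\ \min_{\kappa\in N^m}\Big[\sum_{i\in Q_\kappa}(x_i-v_i^\kappa)+\sum_{i\notin Q_\kappa}\min(0,x_i-v_i^\kappa)\Big]\Big\}.\tag{1}$$

For fixed $m$, this expression has $O(n^{m+1})$ terms. One might hope for much less, because the game is given by only $2mn$ numbers and is a sum of $m$ single market games.

We determine how much can be saved in two models. The table gives worst-case sizes for fixed $m$ and polynomially bounded integer data.

| | Upper bound | Lower bound |
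|---|---|---|
| Linear programs for the core | $O(n^m\log^4n)$, Theorem 2 | $n^{m-o(1)}$, Theorem 1 |
| $(\min,+)$ circuits for $\mu$ | $O(n^{m+1})$, by (1) | $\Omega(n^{m+1}/\log n)$, Theorem 3 |

These bounds concern formulations, and an algorithm for the nucleolus need not use one. Theorem 4 applies to every algorithm: unless $\mathrm{FPT}=\mathrm{W}[1]$, the exponent of $n$ cannot be made independent of $m$.

### Structure of the document

Section 2 defines the two models and discusses earlier work. Section 3 gives the construction behind Theorems 1 and 4. Sections 4 and 5 treat linear and dynamic programs, and Section 6 treats the parameterized complexity of the nucleolus. Section 7 lists open questions.

We write $[k]=\{1,\dots,k\}$, $t^+=\max(t,0)$ and $d_i=(d_{ij})_{j\in M}$. The norm $\|\cdot\|$ is the $\ell_1$ norm, and $\mathbf e_j$ is a unit vector.

## 2 Relation to extended formulations and tropical circuits

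An *extended formulation* of a polyhedron is a linear system, possibly with additional variables, whose solution set projects onto the polyhedron. Its *size* is its number of inequalities. The system may depend on the game in any way.

A *$(\min,+)$ circuit*, or tropical circuit, is an acyclic network whose inputs are variables $x_i$ and real constants. Each gate takes the minimum or the sum of two arguments, and the *size* is the number of gates. This is the usual model of pure dynamic programming (Jerrum and Snir, 1982; Jukna, 2015). It covers shortest path computations in acyclic graphs whose arc lengths are sums of variables and constants. Baïou et al. build such a graph, with $O(n^{m+2})$ arcs, in order to apply the framework of Könemann and Toth (2020).

The nucleolus of general linear production games is NP-hard to compute (Deng et al., 2009), but this says nothing about the dependence on the number of markets. Grabisch and Tiwary (2026) give small extended formulations for the cores of certain $k$-additive games. Their lower bounds concern cones of games rather than cores. We know of no earlier size lower bound for production-distribution games.

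Our proofs use several existing ideas.

- Theorem 1 follows the rectangle method of Yannakakis (1991), applied to a version of the unique disjointness matrix used by Fiorini et al. (2015). Polynomial lower bounds for related matrices are due to Chan et al. (2016) and Lee et al. (2015).
- Theorem 2 builds on the relaxation of sorting networks by Goemans (2015).
- Theorem 3 uses the parse trees of Jerrum and Snir (1982).
- The closest relative of Theorem 4 is the W[1]-hardness of two-layer ReLU network verification with respect to the dimension (Froese et al., 2025), where cliques are also encoded by piecewise linear functions of linear forms. There these functions may have either sign, whereas a minimum over coalitions directly provides only concave ones.

## 3 Games with suppliers and buyers

We want a coalition to choose a vector $y\in[P]^m$ by choosing its producers, and we want its excess to be a prescribed function of $y$.

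Fix an integer $P\ge1$, nonzero vectors $a_1,\dots,a_R\in\mathbb Z_+^m$, weights $\omega_r>0$, and an integer $\Delta\ge m+P\sum_r\omega_r\|a_r\|^2$. Put $U_r=P\|a_r\|$, so that $a_r\cdot y\in[U_r]$ for all $y\in[P]^m$. We introduce the following companies:

- a *supplier* $(j,s)$ for each market $j$ and each *level* $s\in[P]$;
- a *buyer* $\langle r,\tau\rangle$ with demand $2\omega_ra_r$, for each $r\in[R]$ and $\tau\in[U_r]$;
- one further buyer $o$ with demand $\mathbf e_1$.

With each $y\in[P]^m$ we associate the coalition

$$S_y=\{(j,y_j):j\in M\}\cup\{\langle r,\tau\rangle:\tau\le a_r\cdot y\}\cup\{o\}.$$

**Lemma 1.** *The suppliers can be given demand vectors of norm $\Delta$, with all entries at least $1$ and integral if the $\omega_r$ are, such that the following holds. For all functions $h_r:[U_r]\to\{0,1\}$ and all $\gamma\ge0$, there are numbers $\theta_i$ with $|\theta_i|\le(m+3)P\Delta+\gamma$ such that, for every $y\in[P]^m$, the quantities $w_i(y)=\theta_i-d_i\cdot y$ satisfy:*

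*(i) $w_i(y)\le0$ for the buyers in $S_y$, and $w_i(y)\ge0$ for all other buyers and for all suppliers;*

*(ii) $\sum_{i\in S_y}w_i(y)=\Phi(y)$, where $\Phi(y)=\sum_r\omega_rh_r(a_r\cdot y)-\gamma$.*

The buyers with index $r$ produce the concave function $\omega_r(h_r(s)-s^2)$ of $s=a_r\cdot y$. The unwanted squares add up to one quadratic form in $y$. This form is cancelled by the demands that each supplier owns in the markets of the other suppliers.

Call a set $S$ of suppliers and buyers *complete* if it contains a supplier of every market. Let $y(S)$ list the highest level in $S$ for each market. Lemma 1 gives

$$\sum_{i\in S}w_i(y)\ge\Phi(y)\quad\text{whenever } y(S)=y,\quad\text{with equality for }S=S_y. \tag{2}$$

To obtain the exact exponent, we store several variables in each coordinate of $y$.

**Remark 1.** Let $k=m\ell$, let $p_1,\dots,p_k\le p$ be distinct primes, and let $P=p^\ell$. Assign $t\in[k]$ to the market $j(t)=\lceil t/\ell\rceil$ and put $\pi_t(y)=y_{j(t)}\bmod p_t$. By the Chinese remainder theorem, every vector of residues equals $\pi(y)$ for some $y\in[P]^m$. Define

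$$a_{tt}=\mathbf e_{j(t)},\qquad a_{tu}=p_u\mathbf e_{j(t)}+p_t\mathbf e_{j(u)}\quad(t\ne u).$$

Then $\|a_{tu}\|\le2p$. Reduction modulo $p_t$ and $p_u$ shows that $a_{tu}\cdot y$ determines both $\pi_t(y)$ and $\pi_u(y)$. Every Boolean function of these two residues therefore has the form $h(a_{tu}\cdot y)$.

## 4 Linear programs for the core

### 4.1 Lower bound

Let $G=[k]\times\{0,\dots,D-1\}$. We identify a vector $\pi\in\{0,\dots,D-1\}^k$ with the set $\{(t,\pi_t):t\in[k]\}\subseteq G$. A *rectangle* in a matrix is the product of a set of rows and a set of columns.

**Lemma 2.** *Let $k,D\ge2$ and $\rho=\lceil3k^2\ln D\rceil+1$. Consider the matrix with a row for each $\pi$, a column for each $X\subseteq G$, and entries $(1-|\pi\cap X|)^2$. At least $(D/(k\rho))^k$ rectangles without zero entries are needed to cover its positive entries.*

Each entry is a sum of functions of at most two coordinates of $\pi$. Section 3 therefore lets us realize the entries as excesses at points of a single core. The matrix has $D^{m\ell}$ rows, while the game has only $O(k^2(2D)^{\ell+1})$ companies.

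**Theorem 1.** *Fix $m\ge1$. For every sufficiently large $n$ there is a game with $n$ companies, $m$ markets and integer data of magnitude $O(n^4)$ such that every extended formulation of its core has size at least*

$$n^m\exp\big(-O(\sqrt{\log n\,\log\log n})\big).$$

**Corollary 1.** *For these games, the same bound holds for extended formulations of the least core and of the feasible region of $(M^1)$. It also holds for $(\min,+)$ circuits that compute $\mu$, even if arbitrary affine functions of $x$ are available as inputs at no cost.*

### 4.2 Upper bound

Formula (1) spends $O(n)$ inequalities on each index vector. We save almost a factor of $n$ by treating together the index vectors that differ only in their last entry. This rests on a lemma that does not involve games.

**Lemma 3.** *Let $n\ge2$, and let $(\delta_i)_{i\in I}$ and $(b_l)_{l\in I'}$ be lists of at most $n$ integers in $[0,2^L)$. The polyhedron*

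$$\Big\{(z,u)\in\mathbb R^I\times\mathbb R^{I'}:\ u_l\ge\sum_{i\in I}(z_i-\delta_ib_l)^+\ \text{ for all }l\in I'\Big\}$$

*has an extended formulation of size $O(nL^2\log n)$.*

**Theorem 2.** *Fix $m\ge1$. If the data are integers smaller than $2^L$, then the core has an extended formulation of size $O(n^mL^2\log^2n)$.*

For $L=O(\log n)$ this matches Theorem 1 up to a factor $n^{o(1)}$.

## 5 Dynamic programs for the minimum excess

The saving in Theorem 2 is not available to $(\min,+)$ circuits. For them, it is optimal up to a logarithmic factor to enumerate the index vectors and scan the companies for each one.

**Theorem 3.** *Fix $m\ge1$. For every game, $\mu$ is computed by a $(\min,+)$ circuit of size $O(n^{m+1})$. For every sufficiently large $n$ there is a game with $n$ companies, $m$ markets and integer data of magnitude $n^{O(m)}$ such that every $(\min,+)$ circuit that computes $\mu(x)$ for all $x\in\mathbb R^n$ has size $\Omega(n^{m+1}/\log n)$.*

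The reason is as follows. For a typical set of buyers, a gate that has seen many buyers and has many left to see is useful for only boundedly many choices of producers. Yet each choice needs $\Omega(n/\log n)$ such gates.

## 6 The nucleolus with the number of markets as a parameter

Call a company a *leader* if it has the largest profit in every market. Every single market game has a leader, and the combinatorial algorithm of Baïou et al. for that case works by transferring payoff to it. With several markets, the presence of a leader does not make the problem easy.

**Theorem 4.** *Deciding whether the least-core value is smaller than a given number is W[1]-hard with respect to $m$. This holds for games with a leader and with integer data bounded by a fixed polynomial in $n$. Unless $\mathrm{FPT}=\mathrm{W}[1]$, neither the nucleolus nor any other point of the least core of such games can be computed in time $f(m)\,n^{O(1)}$, for any computable $f$.*

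## 7 Open questions and a final remark

We do not know whether the dependence on $L$ in Theorem 2 can be removed. For arbitrary real data, our results place the exponent between $m$ and $m+1$. We also do not know whether all programs of the Maschler scheme have formulations as small as that of the core. A third question is whether the logarithmic gap in Theorem 3 can be closed.

A reduction such as that of Theorem 4 would customarily be used to exclude running time $n^{o(m)}$ under the Exponential Time Hypothesis. That hypothesis and several related ones have recently been reported false; see Fischer (2026) and the references there. We therefore draw no such conclusion. Theorems 1–3 are unaffected by these developments.

## A Proofs

### A.1 Proof of Lemma 1

Let $A=\sum_r\omega_ra_ra_r^\top$. This matrix is symmetric and nonnegative, and its entries sum to at most $(\Delta-m)/P$.

*Suppliers.* For $i=(j,s)$ set

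$$d_{il}=1+(P-s)A_{jl}\quad(l\ne j),\qquad d_{ij}=\Delta-\sum_{l\ne j}d_{il},$$

$$\theta_i=P\Delta+s\Big(d_{ij}+\sum_{l\ne j}(1+PA_{jl})+sA_{jj}+\mathbb 1_{j=1}\Big).$$

The choice of $\Delta$ gives $d_{ij}\ge1$ and $P\Delta\le\theta_i\le P(3\Delta+1)\le4P\Delta$. Since $d_i\cdot y\le P\Delta$, we have $w_i(y)\ge0$. By the symmetry of $A$,

$$\sum_jd_{(j,y_j)}\cdot y=\sum_jy_j\Big(d_{(j,y_j),j}+\sum_{l\ne j}(1+PA_{jl})\Big)-\sum_{j}\sum_{l\ne j}A_{jl}y_jy_l .$$

Subtracting this from $\sum_j\theta_{(j,y_j)}$ gives

$$\sum_jw_{(j,y_j)}(y)=mP\Delta+y_1+y^\top Ay=mP\Delta+y_1+\sum_r\omega_r(a_r\cdot y)^2. \tag{3}$$

*Buyers.* Put $h_r(0)=0$ and

$$\theta_{\langle r,\tau\rangle}=\omega_r\big(2\tau-1+h_r(\tau)-h_r(\tau-1)\big)\in[0,2\Delta].$$

With $s=a_r\cdot y$ we have

$$w_{\langle r,\tau\rangle}(y)=\omega_r\big(2(\tau-s)-1+h_r(\tau)-h_r(\tau-1)\big).$$

This is nonpositive for $\tau\le s$ and nonnegative for $\tau>s$. Moreover,

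$$\sum_{\tau=1}^sw_{\langle r,\tau\rangle}(y)=\omega_r\big(h_r(s)-s^2\big). \tag{4}$$

Finally, set $\theta_o=-mP\Delta-\gamma$, so that $w_o(y)=-mP\Delta-\gamma-y_1<0$. This proves (i). Adding $w_o(y)$, equation (3), and equation (4) for every $r$ proves (ii). ∎

### A.2 Proof of Lemma 2

Choose $\pi$ uniformly at random. Then form $X$ by including each element of $G\setminus\pi$ independently with probability $1/k$. The entry at $(\pi,X)$ is always $1$. It therefore suffices to show that a rectangle $\mathcal P\times\mathcal X$ without zero entries has probability at most $(k\rho/D)^k$.

A *sunflower* is a family of sets whose pairwise intersections all equal one set, its kernel. The *petals* are the sets with the kernel removed. By Erdős and Rado (1960), any family of more than $k!(\rho-1)^k$ sets of size $k$ contains a sunflower with $\rho$ members. Hence all but at most $k!(\rho-1)^k$ members of $\mathcal P$ belong to such a sunflower within $\mathcal P$.

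Condition on a row $\pi$ that belongs to one. The kernel lies in $\pi$ and so misses $X$. The petals of the other $\rho-1$ members are nonempty, pairwise disjoint and disjoint from $\pi$. Each of them, independently, meets $X$ in exactly one element with probability at least

$$\frac1k\Big(1-\frac1k\Big)^{k-1}\ge\frac1{3k}.$$

If this happens for some petal, column $X$ has a zero in a row of $\mathcal P$, so $X\notin\mathcal X$. Therefore

$$\Pr[X\in\mathcal X\mid\pi]\le\Big(1-\frac1{3k}\Big)^{\rho-1}\le D^{-k}.$$

Summing over $\pi\in\mathcal P$, the rectangle has probability at most $D^{-k}\big(k!(\rho-1)^k+1\big)\le(k\rho/D)^k$. ∎

### A.3 Proof of Theorem 1

*The game.* Put

$$\ell=\Big\lceil\sqrt{\ln n/\ln\ln n}\Big\rceil,\qquad k=m\ell,\qquad D=\Big\lfloor\frac12\Big(\frac n{3k^2}\Big)^{1/(\ell+1)}\Big\rfloor .$$

Then $\ln D=\Theta(\sqrt{\ln n\ln\ln n})$ and $k=O(\ln D)$. For large $n$, the prime number theorem provides $k$ distinct primes in $[D,2D]$.

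Use these primes in Remark 1, with $p=2D$. Apply Lemma 1 to the $k^2$ vectors $a_{tu}$, with all weights equal to $1$ and $\Delta=m+P\sum_{t,u}\|a_{tu}\|^2$. Add a company $0$ without demand. The number of companies so far is at most

$$2+mP+4k^2DP<3k^2(2D)^{\ell+1}\le n.$$

Fill up to $n$ with *null* companies, whose demands and profits are all zero. There is at least one of them. Null companies affect no coalition's value and receive zero in the core, so we ignore them in the rest of this proof.

Let $K=n((m+5)P\Delta+k)$. Company $0$ has profit $2K$ in every market, supplier $(j,s)$ has profit $K+s$ in market $j$, and all other profits are zero. Since $P\le n$ and $\Delta\le m+n^2$, the data are integers of magnitude $O(n^4)$.

*A family of allocations.* Let $X\subseteq G$, and let $\xi_t(y)\in\{0,1\}$ indicate whether $(t,\pi_t(y))\in X$. By Remark 1 there are Boolean functions with

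$$h_{tt}(a_{tt}\cdot y)=1-\xi_t(y),\qquad h_{tu}(a_{tu}\cdot y)=\xi_t(y)\xi_u(y)\quad(t\ne u).$$

With $\gamma=k-1$, they give

$$\Phi(y)=1-\sum_t\xi_t(y)+\sum_{t\ne u}\xi_t(y)\xi_u(y)=\Big(1-\sum_t\xi_t(y)\Big)^2 .$$

Let $\theta$ be given by Lemma 1. Since $\|d_i\|\le2\Delta$ for all $i$, we have

$$\sum_{i\ne0}\big(|\theta_i|+P\|d_i\|\big)\le K. \tag{5}$$

Define $x^X_i=K\|d_i\|+\theta_i$ for $i\ne0$, and give the remainder of $v(N)$ to company $0$.

*These allocations lie in the core.* If $0\in S$, the excess of $S$ is $\sum_{i\notin S}(K\|d_i\|-\theta_i)$, which is nonnegative by (5).

Now let $S$ be nonempty with $0\notin S$. Extend the definition of $y(S)$ by putting $y_j(S)=-K$ when $S$ has no supplier of market $j$. The best profit of $S$ in market $j$ is then $K+y_j(S)$, so the excess of $S$ is

$$\sum_{i\in S}\big(\theta_i-d_i\cdot y(S)\big).$$

If $S$ is complete, this is at least $\Phi(y(S))\ge0$ by (2).

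If $S$ is not complete, it has demand at least $1$ in some market where it has no supplier. Indeed, a supplier has demand at least $1$ in every market. If $S$ contains no supplier at all, it contains a buyer, whose demand vector is integral and nonzero. That market contributes at least $K$ to the excess, so the excess is nonnegative by (5).

*The bound.* For each $\pi\in\{0,\dots,D-1\}^k$, fix $y\in[P]^m$ with $\pi(y)=\pi$. Neither the game nor the coalition $S_y$ depends on $X$. By (2), the excess of $S_y$ at $x^X$ is $(1-|\pi\cap X|)^2$.

Suppose that the core has an extended formulation of size $\sigma$, and lift each $x^X$ to a solution of it. By Farkas' lemma, the excess of $S_y$ agrees, on the solution set, with a nonnegative combination of the $\sigma$ slacks and the constant $1$. The matrix of Lemma 2 is thus a sum of $\sigma+1$ nonnegative matrices of rank at most one. Their supports are rectangles without zero entries that cover all positive entries. Hence

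$$\sigma+1\ \ge\ \Big(\frac D{k\rho}\Big)^k\ \ge\ \frac{n^m}{n^{m/(\ell+1)}\,(3k^2)^m\,(4k\rho)^k}.$$

Since $k\rho=(\ln n)^{O(1)}$, the logarithm of the last denominator is $O(\sqrt{\ln n\ln\ln n})$. ∎

### A.4 Proof of Corollary 1

Let $i$ be a null company. Whenever $x(N)=v(N)$, the excesses of $\{i\}$ and $N\setminus\{i\}$ sum to zero. As the core is nonempty, the least-core value is zero and the least core equals the core.

Adding the equation $\epsilon=0$ to a formulation of the feasible region of $(M^1)$ gives a formulation of the core of the same size.

For circuits we use the standard passage from dynamic to linear programs (Martin et al., 1990). Introduce a variable for each gate. Require it to equal the sum of its arguments at a sum gate, and to be at most each argument at a minimum gate. For given $x$, the largest feasible value of the output variable is $\mu(x)$. Now require that this variable be nonnegative and that $x(N)=v(N)$. A circuit of size $\sigma$ with affine inputs thus gives a formulation of the core of size at most $2\sigma+1$. ∎

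### A.5 Proof of Lemma 3

Say that a vector-valued map $f$ has size $\sigma$ if $\{(t,u):u\ge f(t)\}$ has an extended formulation of size $\sigma$. For $t\in\mathbb R^p$ and $0\le k\le p$, let $T_k(t)$ be the sum of the $k$ largest entries of $t$. Then

$$\sum_i(t_i-b)^+=\max_{0\le k\le p}\big(T_k(t)-kb\big). \tag{6}$$

*Step 1. For $p\le2n$, the map $t\mapsto(T_k(t))_{k=0}^p$ has size $O(n\log n)$.*

This is the argument of Goemans (2015). Take a network with $O(n\log n)$ comparators that sorts $p$ inputs in nonincreasing order (Ajtai et al., 1983). Put a variable on each wire, with $t$ on the inputs. At each comparator, require that the two outputs have the same sum as the two inputs, and that the upper output be at least each input. Require $u_k$ to be at least the sum of the first $k$ outputs of the network.

If $u_k\ge T_k(t)$ for all $k$, the true run of the network satisfies these constraints. Conversely, take any solution and mark any $k$ inputs. Move the marks through the network as it would move the ones of a $0/1$ vector. The sum of the variables on marked wires never decreases, and the marks end on the first $k$ outputs. Hence $u_k\ge T_k(t)$.

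*Step 2. For $p\le n$, the map $t\mapsto\big(\sum_i(t_i-k)^+\big)_{k=0}^n$ has size $O(n\log n)$.*

Introduce variables $\tau_a\ge T_a(t)$ for $0\le a\le p$, and $u'_k\le u_k$ for $0\le k\le n$. Put

$$F_a=\tau_a-an-\binom a2\quad(0\le a\le p),\qquad E_e=-u'_{n-e}-\binom e2\quad(0\le e\le n).$$

Since $\binom{a+e}2=\binom a2+\binom e2+ae$,

$$F_a+E_e+\binom{a+e}2=\tau_a-a(n-e)-u'_{n-e}. \tag{7}$$

Let $\zeta\in\mathbb R^{p+n}$ list the differences $F_a-F_{a-1}$ and $E_e-E_{e-1}$. Impose

$$F_0+E_0+T_q(\zeta)+\binom q2\le0\qquad(0\le q\le p+n). \tag{8}$$

By Step 1, all these constraints take $O(n\log n)$ inequalities.

We always have $F_a+E_e\le F_0+E_0+T_{a+e}(\zeta)$. Thus (8) makes (7) nonpositive for all $a,e$, and (6) gives $u_k\ge\sum_i(t_i-k)^+$.

Conversely, suppose that $u$ satisfies these last inequalities. Choose $\tau_a=T_a(t)$ and $u'_k=\sum_i(t_i-k)^+$. Then (7) is nonpositive by (6), and the sequences $F$ and $E$ are concave. By concavity, for each $q$ there are $a,e$ with $a+e=q$ and $F_a+E_e=F_0+E_0+T_q(\zeta)$. So (8) holds.

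*Step 3. For $p\le n$, the map $t\mapsto\big(\sum_i(t_i-b_l)^+\big)_l$ has size $O(nL\log n)$.*

Equal values of $b_l$ can share a variable, so assume $b_1<b_2<\cdots$, and put $g_l=b_{l+1}-b_l$. Introduce variables $u'_l\le u_l$ and $s_l=(u'_l-u'_{l+1})/g_l$. Impose

$$T_k(t)+\sum_lg_l(s_l-k)^+\le u'_1+kb_1\qquad(0\le k\le p). \tag{9}$$

Writing the $g_l$ in binary expresses the sum in (9) as a nonnegative combination of $L$ maps from Step 2, each applied to a subvector of $s$. Hence (9) takes $O(nL\log n)$ inequalities.

For every $l$,

$$u'_l+kb_l=u'_1+kb_1-\sum_{l'<l}g_{l'}(s_{l'}-k).$$

So (9) implies $T_k(t)\le u_l+kb_l$ for all $k$ and $l$. By (6), this is the required condition.

Conversely, if that condition holds, choose $u'_l=\sum_i(t_i-b_l)^+$. By convexity, the $s_l$ are nonincreasing. The sum in (9) therefore equals $\sum_{l'<l}g_{l'}(s_{l'}-k)$ for some $l$. Then (9) reads $T_k(t)\le u'_l+kb_l$, which holds by (6).

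*Step 4. Weights.*

The terms with $\delta_i=0$ do not depend on $l$ and need $O(n)$ inequalities in total. For the other terms put $t_i=z_i/\delta_i$, so that $(z_i-\delta_ib_l)^+=\delta_i(t_i-b_l)^+$. Writing the $\delta_i$ in binary expresses their sum as a nonnegative combination of $L$ maps from Step 3. ∎

### A.6 Proof of Theorem 2

By (1), the core is described by $x(N)=v(N)$ together with

$$\sum_{i\notin Q_\kappa}(v_i^\kappa-x_i)^+\le\sum_{i\in Q_\kappa}(x_i-v_i^\kappa)\qquad(\kappa\in N^m). \tag{10}$$

Fix $\kappa_1,\dots,\kappa_{m-1}$ and let $N'=N\setminus\{\kappa_1,\dots,\kappa_{m-1}\}$. There are fewer than $m$ constraints with $\kappa_m\notin N'$. Each can be written directly with $O(n)$ inequalities.

For $\kappa_m=l\in N'$, put $b_l=2^L-1-\alpha_{lm}$. Then $v_i^\kappa-x_i=z_i-d_{im}b_l$, where $z_i$ is an affine function of $x_i$ that does not depend on $l$. So (10) bounds

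$$\sum_{i\in N'\setminus\{l\}}(z_i-d_{im}b_l)^+$$

from above by an affine function of $x$.

To handle the omitted index $l$, take a balanced binary tree with leaf set $N'$. Apply Lemma 3 to every ordered pair $(I,I')$ of leaf sets of two siblings. For each $l$, the sets $I$ with $l\in I'$ partition $N'\setminus\{l\}$. We may therefore replace the left side of (10) by the sum of the corresponding variables $u_l$.

Each of the $O(\log n)$ levels of the tree needs $O(nL^2\log n)$ inequalities, and there are $n^{m-1}$ choices of $\kappa_1,\dots,\kappa_{m-1}$. ∎

### A.7 Proof of Theorem 3

The upper bound is formula (1). For the lower bound put

$$q=\Big\lfloor\frac n{m+1}\Big\rfloor,\qquad s=\lceil3m\log_2q\rceil,\qquad U=2q^23^s=n^{O(m)}.$$

*Demands.* We need numbers $\delta_1,\dots,\delta_q\in[U]$ such that any $2s$ of them include $s$ whose $2^s$ subset sums are distinct. Choose them independently and uniformly.

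Suppose that some $2s$ of them violate the requirement. A maximal subfamily with distinct subset sums then has fewer than $s$ members, and each remaining number is a $\{0,\pm1\}$-combination of these members. Consequently there are disjoint index sets $I_1,I_2$ of size $s$ such that each $\delta_i$ with $i\in I_2$ is a $\{0,\pm1\}$-combination of those indexed by $I_1$. This has probability at most $q^{2s}(3^s/U)^s<1$. So suitable numbers exist.

*The game.* There are $q$ buyers. Buyer $i$ has demand $\delta_i$ in every market and zero profits. For $j\in M$ and $c\in\{0,\dots,q-1\}$ there is a supplier $(j,c)$ without demand, with profit $cq^{j-1}$ in market $j$ and zero elsewhere. Fill up to $n$ with null companies.

For $y\in\{0,\dots,q-1\}^m$ and a set $T$ of buyers, let $S(y,T)=\{(j,y_j):j\in M\}\cup T$. Then

$$v(S(y,T))=Y\,\delta(T),\qquad\text{where } Y=\sum_jy_jq^{j-1}.$$

*Parse trees.* Fix a circuit that computes $\mu$ on $\mathbb R^n$. A *parse tree* at a gate is obtained by unfolding the circuit below that gate, keeping both arguments of each sum and one argument of each minimum. Its value is the sum of its leaves. Its *worth* is minus the sum of its constant leaves. We call a parse tree at the output *full*. The circuit computes the minimum of the values of its finitely many full parse trees.

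Taking $x=-\lambda\mathbf e_i$ with $\lambda\to\infty$ shows that no full parse tree contains a variable twice. Next let $x$ equal $-\lambda$ on $S$ and $\lambda$ elsewhere. For large $\lambda$ we have $\mu(x)=x(S)-v(S)$, and only a tree with variable set $S$ can attain this value. Hence the largest worth of a full parse tree with variable set $S$ is exactly $v(S)$. For every pair $(y,T)$, fix a tree of this worth for $S(y,T)$.

For a gate $g$, let $N_g$ be the set of companies whose variable has a path to $g$. Each of them occurs in some parse tree at $g$. In a full parse tree, the subtree at a copy of $g$ can be replaced by any parse tree at $g$. Since variables are never repeated, the variables outside that subtree avoid $N_g$. It follows that distinct nodes of a full parse tree that have variables below them are copies of distinct gates.

Call $g$ *central* if at least $2s$ buyers lie in $N_g$ and at least $2s$ buyers lie outside it.

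*Claim 1. If $|T|\ge q/2$, the tree of $(y,T)$ contains at least $q/(24s)$ distinct central gates.*

For large $n$ we have $|T|/3\ge2s$. Descend from the root, always to a child with the most buyers below it, until a node with at most $2|T|/3$ buyers is reached. This node has more than $|T|/3$ buyers.

In its subtree, call a node *heavy* if it has at least $2s$ buyers below it, and let $h$ be the number of heavy nodes. Every buyer of the subtree lies in the subtree of a non-heavy child of a heavy node. Hence $|T|/3\le2h\cdot2s$, which gives $h\ge q/(24s)$. Each heavy node leaves at least $|T|/3$ buyers outside its own subtree, so it is a copy of a central gate.

*Claim 2. A central gate $g$ occurs in the trees of at most $2^{m+q+1}$ pairs $(y,T)$.*

Fix $J\subseteq M$. It suffices to bound by $2^{q+1}$ the number of pairs whose tree contains $g$ and for which $\{j:(j,y_j)\in N_g\}=J$. Split $y=(y',y'')$ and $Y=Y'+Y''$ according to $J$ and $M\setminus J$. Put $T'=T\cap N_g$ and $T''=T\setminus N_g$. Define:

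- $\varphi(y',T')$, the largest worth of a parse tree at $g$ with variable set $\{(j,y_j):j\in J\}\cup T'$;
- $\psi(y'',T'')$, the largest worth of what remains of a full parse tree after the subtree at a copy of $g$ is deleted, given that the remaining variable set is $\{(j,y_j):j\notin J\}\cup T''$.

An empty maximum is $-\infty$. Two such parts can be joined into a full parse tree, so for all $y$ and $T$,

$$\big[\varphi(y',T')-Y'\delta(T)\big]+\big[\psi(y'',T'')-Y''\delta(T)\big]\le0. \tag{11}$$

Equality holds for every pair that we are counting.

Let $T$ be uniformly random, and let $Z$ be the number of vectors $y$ with equality in (11). Such a vector maximizes each bracket separately. So if $Z\ge2$, one of the brackets takes the same finite value at two different arguments. Suppose that it is the first, at $y'\ne\tilde y'$. Then

$$\varphi(y',T')-\varphi(\tilde y',T')=(Y'-\tilde Y')\big(\delta(T')+\delta(T'')\big).$$

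Here $Y'\ne\tilde Y'$, by uniqueness of expansions in base $q$. Given $y'$, $\tilde y'$ and $T'$, this equation determines $\delta(T'')$. Now $T''$ is independent of $T'$ and is a uniform subset of at least $2s$ buyers, of which $s$ have distinct subset sums. The equation therefore holds with probability at most $2^{-s}$.

The second bracket is symmetric. A union bound over unordered pairs of arguments in both brackets gives $\Pr[Z\ge2]\le q^{2m}2^{-s}$. As $Z\le q^m$, we obtain $\mathbb E Z\le1+q^{3m}2^{-s}\le2$. There are $2^q$ sets $T$, so the claim follows.

*Conclusion.* At least $q^m2^{q-1}$ pairs have $|T|\ge q/2$. By the two claims, the number of central gates is at least

$$\frac{q^m\,2^{q-1}\cdot q/(24s)}{2^{m+q+1}}=\frac{q^{m+1}}{96\cdot2^m\,s}=\Omega\Big(\frac{n^{m+1}}{\log n}\Big).\qquad∎$$

### A.8 Proof of Theorem 4

*The least-core value.* Suppose that company $0$ has profit $H$ in every market and that no profit exceeds $H$. For $\emptyset\ne S\subseteq N\setminus\{0\}$, let $c(S)\ge0$ be $H$ times the total demand of $S$, minus $v(S)$. We claim that the least-core value is

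$$\epsilon^*=\min_{\emptyset\ne S\subseteq N\setminus\{0\}}\frac{c(S)}{|S|+1}. \tag{12}$$

For one market, this is the first iteration of the combinatorial algorithm of Baïou et al.

Given $x$ with $x(N)=v(N)$, let $z_i$ be the excess of $N\setminus\{i\}$, for $i\ne0$. For $S$ as above, the excess of $N\setminus S$ is $z(S)$ and the excess of $S$ is $c(S)-z(S)$. If $(x,\epsilon)$ is feasible for $(M^1)$, then all $z_i\ge\epsilon$, and so $c(S)\ge z(S)+\epsilon\ge(|S|+1)\epsilon$. Conversely, setting every $z_i$ to $\epsilon^*\ge0$ gives a feasible solution of value $\epsilon^*$. This proves (12).

At any point of the least core, these inequalities are tight for a minimizer $S$ of (12). Hence $\epsilon^*=\min_{i\ne0}z_i$, so any such point reveals $\epsilon^*$. It remains to prove the first assertion of the theorem.

*Encoding a clique.* Deciding whether a graph has a clique of size $m$ is W[1]-hard with respect to $m$ (Downey and Fellows, 1995). Let the vertices be $0,\dots,D-1$, and let $m\ge2$. By Bertrand's postulate there are $m$ distinct primes between $D$ and $P=2^mD$. Use them in Remark 1 with $\ell=1$.

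Apply Lemma 1 to the vectors $a_{tu}$ with $t<u$, taking

$$\omega_{tu}=\frac1{2\|a_{tu}\|}\ge\frac1{4P},\qquad\gamma=\frac1{8P},\qquad\Delta=m+m^2P^2 .$$

Let $h_{tu}(a_{tu}\cdot y)$ be $0$ if $\pi_t(y)$ and $\pi_u(y)$ are adjacent vertices, and $1$ otherwise. If the graph has a clique of size $m$, then $\min_y\Phi(y)=-\gamma$. Otherwise $\min_y\Phi(y)\ge\gamma$. Every buyer has $\|d_i\|=1$ and every supplier has $\|d_i\|=\Delta$.

*The game.* Add a company $0$ without demand. Add also $m(\Delta-1)-1$ *fillers*, for which we put $d_i=0$ and $w_i=0$. Fillers play no role in whether a coalition is complete. The total number of companies is $n=O(m^34^mD^2)$. Put

$$\Theta=(m+5)P\Delta,\qquad K=16Pn(2\Theta^2+m),\qquad H=K^4 .$$

All $|\theta_i|$ and $|w_i(y)|$ are at most $\Theta$. Company $0$ has profit $H$ in every market, supplier $(j,s)$ has profit $H-K+s$ in market $j$, and all other profits are zero.

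The actual demands $\hat d_i$, for $i\ne0$, are obtained in two steps. First multiply the vector $d_i$ of each supplier and buyer by

$$\lambda_i=\frac{K\|d_i\|}{K\|d_i\|-\theta_i},\qquad\text{which satisfies }|\lambda_i-1|\le\frac{2\Theta}K .$$

Then increase every entry, including those of the fillers, by an amount in $(0,K^{-2}]$ so that it becomes a multiple of $K^{-2}$.

*Correctness.* Let $S$ be nonempty with $0\notin S$. If $S$ is not complete, a market in which it has no supplier gives

$$c(S)\ge K^{-2}H=K^2>K(|S|+1).$$

If $S$ is complete and $y=y(S)$, then $c(S)=\sum_{i\in S}\hat d_i\cdot(K\mathbf 1-y)$. For suppliers and buyers,

$$\lambda_id_i\cdot(K\mathbf 1-y)=K\|d_i\|+\lambda_iw_i(y).$$

Hence, for every $i\ne0$, the term $\hat d_i\cdot(K\mathbf 1-y)$ is within $(2\Theta^2+m)/K=\gamma/(2n)$ of $K\|d_i\|+w_i(y)$. So $c(S)-K(|S|+1)$ is within $\gamma/2$ of

$$\sum_{i\in S}\big(K(\|d_i\|-1)+w_i(y)\big)-K. \tag{13}$$

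In this sum a supplier contributes $K(\Delta-1)+w_i(y)\ge0$, a buyer contributes $w_i(y)$, and a filler contributes $-K$. By Lemma 1, among the coalitions with $y(S)=y$, expression (13) is smallest for $S_y$ together with all the fillers. Its value there is

$$mK(\Delta-1)+\Phi(y)-K\big(m(\Delta-1)-1\big)-K=\Phi(y).$$

Consequently some $S$ has $c(S)<K(|S|+1)$ if and only if the graph has a clique of size $m$. By (12), this is equivalent to $\epsilon^*<K$.

Finally, multiply all demands by $K^2$. This makes the data integral and changes the threshold to $K^3$. Since $m,P,\Delta\le n$, the data are bounded by a fixed polynomial in $n$. The construction takes time $2^{O(m)}D^{O(1)}$ and uses exactly $m$ markets. ∎
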